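# A short convergence proof for the corrector of the truncated aggregate homotopy method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the convergence theorem of Xiao, Xiong and Yu for the corrector of the truncated aggregate homotopy method. As in their work, the data are three times continuously differentiable, and a short predictor step is taken from a point of the homotopy path at which the corrector Jacobian is nonsingular. Under their truncating criterion and their bounds on the error parameters, the corrector iteration stops after finitely many steps. Under their stricter bounds, its error decreases quadratically until it stops. The proof writes the truncation error in terms of sums over the discarded constraints and differentiates this identity once. No formula for a second derivative of the aggregate function is needed, and all constants in the hypotheses are unchanged.

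**Keywords:** nonlinear programming; truncated aggregate function; aggregate homotopy method; perturbed Newton method

**AMS Subject Classification:** 90C30; 65H20

## 1. Introduction

The problem under study is

$$
\min f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in R^n\mid g_j(x)\le 0,\ j\in\mathbf q\},\qquad \mathbf q=\{1,\dots,q\}, \tag{1}
$$

where the functions are smooth, possibly nonconvex, and $q$ may be large.

The combined homotopy of Feng, Lin and Yu [4] reaches a Karush–Kuhn–Tucker (KKT) point of (1) along a path in dimension $n+q+1$. Yu, Feng and Zhang [12] lowered the dimension to $n+2$ by replacing $g(x)=\max_j g_j(x)$ with the aggregate function (see [7,8])

$$
g(x,t)=t\ln\sum_{j\in\mathbf q}\exp\bigl(g_j(x)/t\bigr),\qquad t>0.
$$

For fixed $\theta>0$, $x^0$ and $y^0$, their homotopy in the variable $v=(x,y,t)\in R^{n+2}$ is

$$
H(v)=\begin{pmatrix}(1-t)\bigl(\nabla f(x)+y\nabla_xg(x,\theta t)\bigr)+t(x-x^0)\\ y\,g(x,\theta t)-t\,y^0g(x^0,\theta)\end{pmatrix}. \tag{2}
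$$

A Newton step for (2) still requires the derivatives of every constraint. For minimax problems, Xiao and Yu [11] avoided this cost by keeping, at the current point $\bar x$, only the nearly maximal functions:

$$
\mathbf q_\epsilon=\{j\mid g(\bar x)-g_j(\bar x)\le\epsilon\},\qquad g_\epsilon(x,t)=t\ln\sum_{j\in\mathbf q_\epsilon}\exp\bigl(g_j(x)/t\bigr). \tag{3}
$$

Xiao, Xiong and Yu [10] applied this truncation to (2). Their main result [10, Theorem 3.3] says that, with a suitable choice of $\epsilon$, the corrector is locally well defined, finite and quadratically convergent. Their proof is the only one known to us. It starts from explicit formulas for the first and second derivatives of $g(x,t)$ and uses five error estimates, three of them taken from [11]. These are assembled into eight estimates for the blocks of $H$ and its Jacobian. The Newton error is then expanded twice, once for termination and once for the rate.

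In this paper, the second-derivative formulas and both lists of estimates are replaced by one identity for the truncation error, (10) below, and one differentiation of it. The retained constraints cancel *before* differentiation, so every remaining term already carries a small weight. Termination and the rate then follow from a single inequality.

The ingredients have precedents. The cancellation in (9) is the elementary head–tail identity for a truncated average, which appears for softmax weights in Tzachristas et al. [9, Section 5.2]. Gong, Sun and Li [5, Lemma B.6] bound the Jacobian error of such an average by a multiple of the discarded mass, with a different constant and for mass at most $1/2$. Inequality (13) is the standard estimate for Newton's method with errors in the function and the Jacobian (see [6, Section 5.4] and also [2,3]). The use of the failed stopping test in (14) comes from [10]. Our contribution is the short derivation of the theorem, with the original constants, from (10). The only theorems invoked are the inverse function theorem and Taylor's theorem.

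Section 2 sets up the corrector equation. Section 3 contains the algorithm, the truncation estimate and the convergence theorem, and Section 4 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm or the norm it induces on linear and bilinear maps. The open and closed balls with centre $z$ and radius $\delta$ are $V(z,\delta)$ and $\bar V(z,\delta)$. The symbol $D$ denotes the derivative with respect to the whole variable $v=(x,y,t)$.

## 2. Aggregate homotopy method

We use one assumption on the data.

- (C₁) The functions $f,g_1,\dots,g_q$ are of class $C^3$.

It makes $H$ a $C^2$ map on $\{t>0\}$. In [10] it is also assumed that $\{x\mid g(x)<0\}$ is nonempty and bounded, that the active constraint gradients are positively independent, and that a weak normal cone condition holds. These assumptions serve to produce, for suitable starting data with $y^0>0$ and $g(x^0,\theta)<0$, a path $\Gamma\subset H^{-1}(0)$ in $\Omega\times R_+\times(0,1]$ that leads from $v^0=(x^0,y^0,1)$ to a KKT point. The analysis of the corrector does not need them.

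The path is traced by a predictor–corrector method (see [1]). Given $v^k=(x^k,y^k,t_k)$, a unit vector $d^k$ and a steplength $h$, the predictor point is $v^{k,0}=v^k+hd^k$ and the corrector equation is

$$
R_k(v)=\begin{pmatrix}H(v)\\ (d^k)^{\mathrm T}(v-v^k)-h\end{pmatrix}=0. \tag{4}
$$

The derivatives of $R_k$ do not depend on $h$. The next proposition supplies the constants that are introduced in [10, Propositions 2.3–2.5].

**Proposition 2.1.** *Suppose that* (C₁) *holds, $t_k>0$, $H(v^k)=0$ and $DR_k(v^k)$ is nonsingular.*

(a) *For every sufficiently small $\delta_1\in(0,1)$, $DR_k$ is nonsingular on $V_k=V(v^k,\delta_1)$, and there is $h_1>0$ such that* (4) *has exactly one solution $v^{k+1}(h)$ in $\bar V_k$ for $0\le h\le h_1$.*

(b) *For every $\delta_2\in(0,\delta_1/2)$ there is $h_2\in(0,h_1)$ such that $U_k=\bigcup_{0<h\le h_2}V(v^{k+1}(h),\delta_2)$ lies in $V_k$ and the following maxima exist:*

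$$
\bar\alpha=\max_{\bar U_k}\|DR_k^{-1}\|,\qquad \bar\gamma=\max_{\bar U_k}\|D^2R_k\|.
$$

(c) *Put $\bar\delta=\min\{\delta_2/2,\ 1/(5\bar\alpha\bar\gamma)\}$, with $1/0=\infty$. There is $\bar h_k\in(0,h_2)$ such that $\|v^{k+1}(h)-v^{k,0}\|<\bar\delta$ for $0<h<\bar h_k$.*

*Proof.* Write $R_k(v)=F(v)-he_{n+2}$, where $e_{n+2}$ is the last coordinate vector. By the inverse function theorem, $F$ maps an open neighbourhood $N\subset\{t>0\}$ of $v^k$ diffeomorphically onto a neighbourhood of $0$. Hence, for small $h$, the only solution of (4) in $N$ is $v^{k+1}(h)=F^{-1}(he_{n+2})$, and it tends to $v^k$ as $h\to0$.

Take any $\delta_1<1$ with $\bar V_k\subset N$, and take $h_1$ with $\|v^{k+1}(h)-v^k\|\le\delta_1/2$ on $[0,h_1]$. This gives (a). It also gives $\bar U_k\subset V_k$ for any $h_2<h_1$, and hence (b). Finally, $v^{k+1}(h)-v^{k,0}\to0$ while $\bar\delta>0$ is independent of $h$, which gives (c). ∎

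## 3. Truncated aggregate homotopy algorithm

Let $H_\epsilon$ and $R_{k,\epsilon}$ be obtained from (2) and (4) by putting $g_\epsilon(x,\theta t)$ in place of $g(x,\theta t)$. The constant $g(x^0,\theta)$ is kept. The set $\mathbf q_\epsilon$ is selected at the current point and held fixed under differentiation.

The truncating criterion uses numbers $A_1,A_2$ such that, at the points considered,

$$
\|\nabla g_j(x)\|\le A_1,\qquad \|\nabla^2g_j(x)\|\le A_2\qquad(j\in\mathbf q). \tag{5}
$$

With $A_0(x)=\max_j|g_j(x)|$, define

$$
\begin{aligned}
B&=\frac{A_1}{\theta t}+\frac{A_0(x)}{\theta t^2},\qquad K_0=|y|\bigl(2|1-t|A_1+\theta t\bigr),\\
K_1&=|1-t|\,|y|\,(2A_2+6A_1B)+2(|1-t|+|y|)A_1+2\theta t|y|B+\theta(t+|y|).
\end{aligned}
$$

For error parameters $\eta,\mu>0$, the criterion is

$$
\epsilon=\theta t\ln\max\left\{1,\ \frac{(q-1)K_0}{\eta},\ \frac{(q-1)K_1}{\mu}\right\}. \tag{6}
$$

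In [10] the criterion is applied only when $y\ge0$ and $t\le1$. In that range, substituting for $B$ shows that (6) is exactly [10, (13)–(14)].

**Algorithm 1** (Corrector iteration of [10, Algorithm 2])

*Data.* The predictor point $v^{k,0}$, a tolerance $H_{\rm tol}>0$ and error parameters $\eta_{k,i},\mu_{k,i}>0$. Start with $i=0$.

*Step 1.* At $v^{k,i}$, find $\epsilon$ from (6) with $\eta=\eta_{k,i}$ and $\mu=\mu_{k,i}$, and find $\mathbf q_\epsilon$ from (3).

*Step 2.* If $\|R_{k,\epsilon}(v^{k,i})\|\le H_{\rm tol}$, put $i_k=i$ and stop.

*Step 3.* Put $v^{k,i+1}=v^{k,i}-DR_{k,\epsilon}(v^{k,i})^{-1}R_{k,\epsilon}(v^{k,i})$, increase $i$ by one and return to Step 1.

The steplength safeguards that surround this iteration in [10] are treated in Remark 2. We first bound the truncation error.

**Proposition 3.1.** *Suppose that* (C₁) *holds. At any point $v$ with $t>0$ where* (5) *holds, the choice* (6) *gives*

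$$
\|H(v)-H_\epsilon(v)\|\le\eta,\qquad \|DH(v)-DH_\epsilon(v)\|\le\mu.
$$

*Proof.* For all $j\in\mathbf q$ put $u_j=g_j(x)/(\theta t)$, and let

$$
\lambda_j=\frac{e^{u_j}}{\sum_{l\in\mathbf q}e^{u_l}},\qquad \zeta_j=\frac{e^{u_j}}{\sum_{l\in\mathbf q_\epsilon}e^{u_l}},\qquad \rho=\sum_{j\notin\mathbf q_\epsilon}\zeta_j .
$$

Then $\lambda_j=\zeta_j/(1+\rho)\le\zeta_j$. With $\mathbf q_\epsilon$ fixed, the identities below hold on all of $\{t>0\}$ and may be differentiated. The estimates refer to the given point.

Since $\epsilon\ge0$, the set $\mathbf q_\epsilon$ contains an index attaining $g(x)$. Therefore

$$
\rho\le(q-1)e^{-\epsilon/(\theta t)}. \tag{7}
$$

We have $\|Du_j\|\le B$, and each of $D\ln\lambda_j$ and $D\ln\zeta_j$ equals $Du_j$ minus a convex combination of the $Du_l$. Hence

$$
\|D\lambda_j\|\le2B\lambda_j,\qquad \|D\zeta_j\|\le2B\zeta_j. \tag{8}
$$

In particular, the convex combination $a=\nabla_xg_\epsilon(x,\theta t)=\sum_{j\in\mathbf q_\epsilon}\zeta_j\nabla g_j$ satisfies $\|a\|\le A_1$ and $\|Da\|\le A_2+2A_1B$.

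Because the $\lambda_j$ are proportional to the $\zeta_j$, we have $\sum_{j\in\mathbf q_\epsilon}\lambda_j(\nabla g_j-a)=0$. Thus

$$
b:=\nabla_xg(x,\theta t)-a=\sum_{j\in\mathbf q}\lambda_j(\nabla g_j-a)=\sum_{j\notin\mathbf q_\epsilon}\lambda_j(\nabla g_j-a). \tag{9}
$$

Also $g(x,\theta t)-g_\epsilon(x,\theta t)=\theta t\,\ell$ with $\ell=\ln(1+\rho)$, so

$$
H-H_\epsilon=\begin{pmatrix}(1-t)y\,b\\ \theta t\,y\,\ell\end{pmatrix}. \tag{10}
$$

From (8) and (9) we read off

$$
\begin{gathered}
0\le\ell\le\rho,\qquad \|D\ell\|\le2B\rho,\qquad \|b\|\le2A_1\rho,\\
\|Db\|\le\bigl(2B\cdot2A_1+A_2+\|Da\|\bigr)\rho\le(2A_2+6A_1B)\rho .
\end{gathered}
$$

So (10) has norm at most $K_0\rho$. By the product rule, its derivative has norm at most

$$
|1-t|\,|y|\,\|Db\|+(|1-t|+|y|)\|b\|+\theta t|y|\,\|D\ell\|+\theta(t+|y|)\ell\le K_1\rho .
$$

Finally, (6) and (7) give $K_0\rho\le\eta$ and $K_1\rho\le\mu$. ∎

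We now prove [10, Theorem 3.3], with explicit constants in its conclusions.

**Theorem 3.2.** *Suppose that* (C₁) *holds, $t_k>0$, $H(v^k)=0$ and $DR_k(v^k)$ is nonsingular. Fix any constants with properties* (a)–(c) *of Proposition 2.1. Let* (5) *hold on $V_k$, and let $0<h<\bar h_k$.*

(i) *Equation* (4) *has a unique solution $v^{k+1}$ in $V_k$. The matrix $DR_k(v^{k+1})$ is nonsingular, and $\|v^{k+1}-v^{k,0}\|<\bar\delta$.*

(ii) *Let $\alpha$ and $\beta$ be the maxima of $\|DR_k^{-1}\|$ and $\|DR_k\|$ on $\bar V(v^{k+1},\delta_2)$. Suppose that, for all $i$,*

$$
\eta_{k,i}\le\frac{H_{\rm tol}}{30\alpha\beta},\qquad \mu_{k,i}\le\frac1{5\alpha}. \tag{11}
$$

*Then Algorithm 1 is well defined, the error $r_i=\|v^{k,i}-v^{k+1}\|$ is at least halved at each step, and the algorithm stops at an index*

$$
i_k\le\max\bigl\{0,\ \lceil\log_2(2\beta\bar\delta/H_{\rm tol})\rceil\bigr\}. \tag{12}
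$$

(iii) *If, in addition to* (11), *$\eta_{k,i}\le c_1H_{\rm tol}^2$ and $\mu_{k,i}\le c_2H_{\rm tol}$, then*

$$
r_{i+1}\le\frac{5\alpha}{4}\left(\frac{\bar\gamma}{2}+2c_2\beta+4c_1\beta^2\right)r_i^2\qquad(0\le i<i_k).
$$

*Proof.* Part (i) is contained in properties (a)–(c).

The ball $S=V(v^{k+1},\bar\delta)$ contains $v^{k,0}$ and lies in $V(v^{k+1},\delta_2)\subset U_k\subset V_k$. Since $\alpha\le\bar\alpha$, we have $\alpha\bar\gamma\bar\delta\le1/5$. Since $\alpha\beta\ge1$, (11) gives $\eta_{k,i}\le H_{\rm tol}/2$.

Suppose that $v=v^{k,i}$ lies in $S$ and fails the test in Step 2. Put $M=DR_{k,\epsilon}(v)$. The last component of $R_k$ is not affected by truncation, so Proposition 3.1 gives

$$
\|R_{k,\epsilon}(v)-R_k(v)\|\le\eta_{k,i},\qquad \|M-DR_k(v)\|\le\mu_{k,i}.
$$

Hence $\|Mz\|\ge(1/\alpha-\mu_{k,i})\|z\|\ge4\|z\|/(5\alpha)$ for all $z$. So Step 3 is defined, and

$$
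M(v^{k,i+1}-v^{k+1})=M(v-v^{k+1})-R_{k,\epsilon}(v).
$$

Replacing $M$ by $DR_k(v)$ and $R_{k,\epsilon}(v)$ by $R_k(v)$ changes the right side by at most $\mu_{k,i}r_i+\eta_{k,i}$. What remains is the Taylor remainder $R_k(v^{k+1})-R_k(v)-DR_k(v)(v^{k+1}-v)$, whose norm is at most $\bar\gamma r_i^2/2$. Therefore

$$
r_{i+1}\le\frac{5\alpha}{4}\left(\frac{\bar\gamma}{2}r_i^2+\mu_{k,i}r_i+\eta_{k,i}\right). \tag{13}
$$

The failed test gives $H_{\rm tol}<\|R_{k,\epsilon}(v)\|\le\beta r_i+H_{\rm tol}/2$, that is,

$$
H_{\rm tol}<2\beta r_i. \tag{14}
$$

Inserting (11), (14) and $\alpha\bar\gamma r_i\le1/5$ into (13), we get

$$
r_{i+1}\le\frac54\left(\frac1{10}+\frac15+\frac1{15}\right)r_i=\frac{11}{24}\,r_i .
$$

By induction, the iterates are defined, stay in $S$ and satisfy $r_i<2^{-i}\bar\delta$ as long as the algorithm runs. By (14), the test can fail only if $2^i<2\beta\bar\delta/H_{\rm tol}$. This proves (ii).

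Under the hypotheses of (iii), (14) gives $\eta_{k,i}\le4c_1\beta^2r_i^2$ and $\mu_{k,i}\le2c_2\beta r_i$. Substituting these in (13) proves (iii). ∎

**Remark 1.** Theorem 3.2 contains [10, Theorem 3.3], for the following reasons.

- In [10], $A_1$ and $A_2$ are chosen so that (5) holds within distance $1$ of the traced path $\Gamma$. For $v^k\in\Gamma$ this gives (5) on $V_k$. The proof in [10] uses that fact, and we have listed it as a hypothesis.
- The condition $\eta_{k,i}\le\min\{1/(30\alpha\beta),1/2\}H_{\rm tol}$ of [10] is the first condition in (11), because $\alpha\beta\ge1$.
- The conditions $\eta_{k,i}=O(H_{\rm tol}^2)$ and $\mu_{k,i}=O(H_{\rm tol})$ of [10] supply $c_1$ and $c_2$ for small $H_{\rm tol}$. The constant in (iii) is independent of $i$ and $H_{\rm tol}$, and the estimate holds from the first step.

**Remark 2.** The full algorithm of [10] abandons a corrector run and halves $h$ if it would need more than $N_{\rm in}$ steps, or if an iterate leaves $W=\Omega\times R_+\times[0,1]$. These safeguards only cut the sequence short, so the error estimates hold for every step taken in the run. That the stopping test is eventually met refers, here and in the proof in [10], to the uninterrupted sequence.

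The first safeguard is inactive when $N_{\rm in}$ is at least the bound in (12). The second is inactive for suitably small constants in Proposition 2.1:

- Let $v^k\in\Gamma$ with $t_k<1$. The last component of $H(v^k)=0$ gives $y^k>0$ and $g(x^k)\le g(x^k,\theta t_k)<0$. Hence $V_k\subset W$ for small $\delta_1$.
- At the starting point $v^0$, the direction $d^0$ satisfies $DH(v^0)d^0=0$ and has a negative last component. Then $DF(v^0)d^0=e_{n+2}$, so $v^1(h)=v^0+hd^0+o(h)$ and $r_0=o(h)$. All iterates are within $2r_0$ of $v^0+hd^0$, and so they lie in $W$ when $\bar h_0$ is small.

## 4. Concluding remarks

The convergence of the truncated corrector rests on identity (10) and inequality (13). The identity also explains the truncating criterion of [10]: the four terms of $K_1$ are the four terms of the product rule applied to (10).

Like the original theorem, Theorem 3.2 concerns one corrector run started by a short step from an exact zero of $H$. It makes no assertion about global convergence of the whole path-following procedure. The iteration itself is unchanged, and numerical experiments with it can be found in [10, Section 4].
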